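\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\N{\mathbb{N}}
\def\cA{\mathcal{A}}
\def\cD{\mathcal{D}}
\def\cH{\mathcal{H}}
\def\cQ{\mathcal{Q}}
\def\cZ{\mathcal{Z}}

\begin{document}

\title{Private Learnability and Asymptotic ERM:\\ A Short Proof of Sufficiency and Necessity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Lei and Fienberg characterized the problems with bounded loss that can be learned under differential privacy: they are those that admit a private asymptotic empirical risk minimizer (AERM). Their proof goes through privacy amplification by subsampling and the theory of algorithmic stability. We give a short, self-contained proof that needs no amplification theorem and no notion of stability. Both directions come from one inequality for the exponential mechanism, which is two applications of Jensen's inequality.

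The proof covers every fixed privacy parameter $\epsilon<\infty$, whereas the earlier argument for sufficiency requires $\epsilon\to0$. It also shows that every private universally AERM algorithm is itself consistent, and that the exponential mechanism with a suitable prior learns every privately learnable problem.
\end{abstract}

\section{Introduction}
Differential privacy \citep{DMNS06} limits how much the output of a learning algorithm may depend on one person's data. Many private learners are designed by minimizing the empirical risk as well as this limit allows. \citet[Theorem~7]{WLF16} justified the practice in the General Learning Setting of \citet{V95}: for a bounded loss, private learning is possible exactly when private asymptotic empirical risk minimization is possible.

This paper is about the proof of that theorem: {\it How little is needed to pass between private learning and private empirical risk minimization?} Our answer starts from the fact that all output distributions of a private algorithm are dominated by a single prior. The exponential mechanism with this prior competes with anything the prior dominates, and we obtain both directions by comparing it with the given algorithm.

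\paragraph{Our Contributions}
We prove the characterization from the definitions.

1. Necessity of AERM becomes one substitution into the utility inequality of the exponential mechanism. If ``private AERM'' is read as including $\epsilon(n)\to0$, sufficiency is one exchange of a training point with a fresh point. Under that reading, which is the one the earlier proof establishes, the whole proof consists of Lemmas~\ref{lem:em}, \ref{lem:fresh} and~\ref{lem:nec}, each proved in a few lines, and the one-line bound \eqref{eq:vanishing}.

2. The theorem as stated allows any fixed $\epsilon<\infty$. We cover this case by using the same utility inequality once more (Lemma~\ref{lem:suff}). We have not found an earlier proof of this case; Section~\ref{sec:fixed} explains why subsampling does not supply one.

3. As a by-product, the exponential mechanism learns every privately learnable problem, provided its base measure may be chosen for the problem. With that proviso, this answers a question raised in the introduction of \citet{WLF16}.

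Our concern is learnability under pure differential privacy. We do not optimize rates or consider computation.

\paragraph{Related work}
The proof of \citet{WLF16} builds on \citet{SSSS10} and has four components: subsampling amplifies privacy; a subsampled consistent learner is always AERM, by conditioning on the absence of repeated draws; privacy implies uniform stability; and stability with AERM implies consistency. They also record a referee's shortcut for necessity, which invokes Theorem~10 of \citet{SSSS10}. The simplest earlier route to necessity that we know resamples the data with replacement (\citealp{BNSV15}; \citealp[Appendix~C]{BFTT19}). This removes the conditioning, but still needs a privacy analysis of the resampled algorithm \citep[Lemma~4.14]{BNSV15}. None of these arguments gives sufficiency for fixed $\epsilon$.

Our tools are known. The exponential mechanism is due to \citet{MT07}, and the utility inequality we use is a special case of the Gibbs variational principle. The closest earlier idea is the probabilistic representation of \citet{BNS13}, who run a private algorithm on a dummy data set to generate candidates and then select one with the exponential mechanism. They do so for PAC learning and for private optimization. Our necessity proof is a version of their idea with no candidate lists or concentration bounds. Priors that serve all sample sizes at once appear in \citet{MSS23}.

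That privacy implies generalization in expectation is folklore, attributed to McSherry. \citet{LS19} and \citet{JLNRSS20} study generalization through the law of a training point given the output, as we do in Lemma~\ref{lem:fresh}. Splitting off a common component of weight $e^{-\epsilon}$ is familiar from the analysis of shuffling \citep{BBGN19,FMT21}. The step we believe to be new is to run the exponential mechanism on the \emph{remaining} component, which gives the contraction in Lemma~\ref{lem:suff}.

\section{Background}
\subsection{Learnability under the General Learning Setting}
A learning problem consists of measurable spaces $\cZ$ of data points and $\cH$ of hypotheses, and a jointly measurable loss $\ell:\cH\times\cZ\to[0,1]$. Any bounded loss can be rescaled to this range. For a distribution $\cD$ on $\cZ$, write
\[
R_\cD(h)=\E_{z\sim\cD}\,\ell(h,z),\qquad R^*_\cD=\inf_{h\in\cH}R_\cD(h).
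\]
A data set $Z=(z_1,\dots,z_n)$ has empirical distribution $\cD_Z=\frac1n\sum_i\delta_{z_i}$, empirical risk $\hat R(h,Z)=R_{\cD_Z}(h)$ and optimal empirical risk $\hat R^*(Z)=R^*_{\cD_Z}$. The risk of a distribution $\nu$ on $\cH$ is its average risk, $R_\cD(\nu)=\E_{h\sim\nu}R_\cD(h)$, and likewise for $\hat R$. An algorithm $\cA$ is, for each $n$, a Markov kernel from $\cZ^n$ to $\cH$, so $\cA(Z)$ is a distribution on $\cH$. A \emph{rate} is a sequence $\xi(n)\to0$ that does not depend on $\cD$ or $Z$.

\begin{definition}[Learnability]
An algorithm $\cA$ is universally consistent with rate $\xi$ if $\E_{Z\sim\cD^n}R_\cD(\cA(Z))\le R^*_\cD+\xi(n)$ for all $\cD$ and $n$. A problem with such an algorithm is learnable.
\end{definition}

\subsection{Differential privacy}
For measures, $\nu\le C\mu$ means that $\nu(H)\le C\mu(H)$ for every measurable $H$.

\begin{definition}[Privacy and private learnability]
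An algorithm $\cA$ is $\epsilon$-differentially private ($\epsilon$-DP) if $\cA(Z)\le e^\epsilon\cA(Z')$ whenever $Z,Z'\in\cZ^n$ differ in one entry. It is private if one $\epsilon<\infty$ works for all $n$. A problem is privately learnable if it has a private, universally consistent algorithm.
\end{definition}

Given a probability measure $\mu$ on $\cH$, called the prior, and $\beta>0$, define
\[
G_{\beta,\cD}(dh)=\frac1W\,e^{-\beta R_\cD(h)}\,\mu(dh),\qquad W=\int e^{-\beta R_\cD}\,d\mu .
\]
Since $W\ge e^{-\beta}$, we have $G_{\beta,\cD}\le e^\beta\mu$. The \emph{exponential mechanism} is the algorithm $Z\mapsto G_{\beta,\cD_Z}$.

\begin{lemma}[Exponential mechanism]\label{lem:em}
The exponential mechanism is $(2\beta/n)$-DP on $\cZ^n$. For every $\cD$ and every probability measure $\nu\le C\mu$,
\begin{equation}\label{eq:utility}
R_\cD(G_{\beta,\cD})\le R_\cD(\nu)+\frac{\log C}{\beta}.
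\end{equation}
\end{lemma}
The proof, in Appendix~\ref{app:em}, applies Jensen's inequality twice.

\subsection{Asymptotic ERM}
\begin{definition}[Universally/Always AERM]
An algorithm $\cA$ is always AERM with rate $\xi$ if
\[
\hat R(\cA(Z),Z)-\hat R^*(Z)\le\xi(n)
\]
for all $n$ and $Z\in\cZ^n$. It is universally AERM with rate $\xi$ if this inequality holds in expectation over $Z\sim\cD^n$, for all $\cD$ and $n$.
\end{definition}
As usual, $\hat R^*$ is taken to be measurable. The rate is common to all $\cD$, as in \citet{SSSS10} and \citet[Corollary~9]{WLF16}; Example~\ref{ex} shows that the theorem is false otherwise. Since $\E\hat R^*(Z)\le\E\hat R(f,Z)=R_\cD(f)$ for each fixed $f\in\cH$, a universally AERM algorithm satisfies
\begin{equation}\label{eq:aerm}
\E_{Z\sim\cD^n}\hat R(\cA(Z),Z)\le R^*_\cD+\xi(n).
\end{equation}

\section{Characterization of private learnability}
\begin{theorem}[{\citealp[Theorem~7]{WLF16}}]\label{thm:main}
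For a problem $(\cZ,\cH,\ell)$ with bounded loss, each of the following implies the other two.
\begin{enumerate}
\item Some private algorithm is universally consistent.
\item Some private algorithm is universally AERM.
\item Some private algorithm is always AERM.
\end{enumerate}
The equivalence persists if any of the statements also requires $\epsilon(n)$-DP with $\epsilon(n)\to0$.
\end{theorem}

Taking expectations gives $3\Rightarrow2$. Section~\ref{sec:suff} proves $2\Rightarrow1$. Neither step changes the algorithm. Section~\ref{sec:nec} proves $1\Rightarrow3$ with $\epsilon(n)=2/\sqrt n$, so the last sentence of the theorem follows as well.

Both sections use the same prior. Given an $\epsilon$-DP algorithm $\cA$, fix any data set $Z_n^0\in\cZ^n$ for each $n$ and put $\mu=\sum_{n\ge1}2^{-n}\cA(Z^0_n)$. Changing the $n$ entries one at a time gives
\begin{equation}\label{eq:dom}
\cA(Z)\le e^{n\epsilon}\cA(Z_n^0)\le C_n\,\mu\quad\text{for all }Z\in\cZ^n,\qquad C_n=(2e^\epsilon)^n.
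\end{equation}
In both sections we show that the worst-case excess risk
\[
\Delta(\beta)=\sup_\cD\big[R_\cD(G_{\beta,\cD})-R^*_\cD\big]\in[0,1]
\]
tends to $0$ as $\beta\to\infty$.

\subsection{Sufficiency: Private AERM implies consistency}\label{sec:suff}
Given the output of a private algorithm, a random training point behaves like a fresh draw with probability $e^{-\epsilon}$.

\begin{lemma}[Privacy $\Rightarrow$ Training points are partly fresh]\label{lem:fresh}
Let $\cA$ be $\epsilon$-DP on $\cZ^n$ with $\epsilon>0$, and put $p=e^{-\epsilon}$. Draw $Z\sim\cD^n$, $h\sim\cA(Z)$ and an independent uniform index $I\in\{1,\dots,n\}$. The conditional law of $z_I$ given $h$ is
\[
p\,\cD+(1-p)\,\cQ_h
\]
for some probability distribution $\cQ_h$ depending measurably on $h$.
\end{lemma}
The proof, in Appendix~\ref{app:fresh}, exchanges $z_I$ with a fresh point.

Discarding the second component gives $p\,\E R_\cD(h)\le\E\ell(h,z_I)=\E\hat R(h,Z)$. If $\cA$ is universally AERM, then \eqref{eq:aerm} and $R_\cD\le1$ yield
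\begin{equation}\label{eq:vanishing}
\E R_\cD(h)-R^*_\cD\le\xi(n)+1-p\le\xi(n)+\epsilon.
\end{equation}
This already proves $2\Rightarrow1$ when $\epsilon(n)\to0$. For fixed $\epsilon$ we keep the second component and run the exponential mechanism on it.

\begin{lemma}[Privacy + Universal AERM $\Rightarrow$ Consistency]\label{lem:suff}
For any fixed $0<\epsilon<\infty$, an $\epsilon$-DP universally AERM algorithm $\cA$ is universally consistent.
\end{lemma}
\begin{proof}
Fix $\cD$, $n$ and $\beta$. In the setting of Lemma~\ref{lem:fresh}, draw a second hypothesis $g\sim G_{\beta,\cQ_h}$, independently of $(Z,I)$ given $h$. The law of $z_I$ given $(h,g)$ is still $p\cD+(1-p)\cQ_h$. Averaging $\ell(g,z_I)-\ell(h,z_I)$ therefore gives
\begin{align*}
\E\hat R(g,Z)-\E\hat R(h,Z)
&=p\,\E[R_\cD(g)-R_\cD(h)]+(1-p)\,\E[R_{\cQ_h}(g)-R_{\cQ_h}(h)]\\
&\le p\,\E[R_\cD(g)-R_\cD(h)]+(1-p)\,\Delta(\beta).
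\end{align*}
Given $(Z,h)$, the law of $g$ is at most $e^\beta\mu$. For fixed $f$, the variance of $\hat R(f,Z)$ is at most $1/n$. Hence
\[
\E R_\cD(g)-\E\hat R(g,Z)\le e^\beta\int\E\big|R_\cD(f)-\hat R(f,Z)\big|\,\mu(df)\le\frac{e^\beta}{\sqrt n}.
\]
Adding these two inequalities to \eqref{eq:aerm}, we get
\begin{equation}\label{eq:key}
p\,\E R_\cD(h)+(1-p)\,\E R_\cD(g)-R^*_\cD\le(1-p)\Delta(\beta)+\xi(n)+\frac{e^\beta}{\sqrt n}.
\end{equation}
The left side is the excess risk of $\nu=p\,\mathrm{law}(h)+(1-p)\,\mathrm{law}(g)$. By \eqref{eq:dom}, $\nu\le(C_n+e^\beta)\mu$, and this constant does not depend on $\cD$. So \eqref{eq:utility}, applied with a parameter $\beta'\to\infty$, gives
\[
L:=\limsup_{\beta'\to\infty}\Delta(\beta')\le(1-p)\Delta(\beta)+\xi(n)+\frac{e^\beta}{\sqrt n}.
\]
Letting $n\to\infty$ and then $\beta\to\infty$ shows that $L\le(1-p)L$, so $L=0$. Finally, use $R_\cD(g)\ge R^*_\cD$ in \eqref{eq:key} and take $\beta=\frac14\log n$. For $n\ge2$ and every $\cD$,
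\[
\E R_\cD(h)-R^*_\cD\le e^\epsilon\big[\Delta(\tfrac14\log n)+\xi(n)+n^{-1/4}\big]\longrightarrow0.\qedhere
\]
\end{proof}

\subsection{Necessity: Consistency implies Always AERM}\label{sec:nec}
\begin{lemma}[Privacy + Consistency $\Rightarrow$ Private Always AERM]\label{lem:nec}
Let $\cA$ be $\epsilon$-DP and universally consistent with rate $\xi$. The exponential mechanism with prior $\mu$ and $\beta=\sqrt n$ is $(2/\sqrt n)$-DP and always AERM.
\end{lemma}
\begin{proof}
Privacy is Lemma~\ref{lem:em}. In \eqref{eq:utility}, let $\nu$ be the law of the output of $\cA$ on a sample from $\cD^m$. Then $\nu\le C_m\mu$ by \eqref{eq:dom}, so
\[
\Delta(\beta)\le\xi(m)+\frac{\log C_m}{\beta}\qquad\text{for every }m.
\]
Thus $\Delta(\beta)\to0$. Taking $\cD=\cD_Z$ in the definition of $\Delta$ shows that the excess empirical risk on any $Z\in\cZ^n$ is at most $\Delta(\sqrt n)$.
\end{proof}
This completes the proof of Theorem~\ref{thm:main}.

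\subsection{Fixed vs.\ vanishing privacy loss}\label{sec:fixed}
\citet{WLF16} deduce $2\Rightarrow1$ from their Lemma~4 and Corollary~9. The corollary bounds the excess risk by $\xi(n)+e^\epsilon-1$, which vanishes only if $\epsilon\to0$. The lemma reduces $\epsilon$ by subsampling, but it assumes that the algorithm is already consistent.

To join the two, one would need to know that subsampling preserves AERM, and this assertion contains the conclusion. Indeed, if $\cA$ is run on $m=o(n)$ of the entries, its expected empirical risk on all $n$ entries is within $m/n$ of its expected population risk. Lemma~\ref{lem:suff} supplies the missing step.

The next example shows that neither the bound on $\epsilon$ nor the common rate can be dropped. Its proof is in Appendix~\ref{app:ex}.

\begin{example}\label{ex}
Classification on $\cZ=\N\times\{0,1\}$ with $\cH=\{0,1\}^\N$ and the $0$-$1$ loss is not learnable. Nevertheless, for every positive sequence $\epsilon(n)\to\infty$ it has an $\epsilon(n)$-DP always AERM algorithm. It also has a $(2/\sqrt n)$-DP algorithm whose expected excess empirical risk tends to $0$ under each fixed $\cD$.
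\end{example}

\subsection{A generic learning algorithm}
\begin{corollary}
A problem with loss in $[0,1]$ is privately learnable if and only if, for some prior $\mu$, the exponential mechanism with $\beta=\sqrt n$ is universally consistent.
\end{corollary}
\begin{proof}
The mechanism is private by Lemma~\ref{lem:em}, which gives ``if''. For ``only if'', apply \eqref{eq:vanishing} to the algorithm of Lemma~\ref{lem:nec}.
\end{proof}
This mechanism is Algorithm~1 of \citet{WLF16} with base measure $\mu$ and no regularizer. We make no claim for a base measure prescribed in advance, such as Lebesgue measure.

\section{Conclusion and future work}
A private algorithm that is either consistent or universally AERM yields a prior for which the exponential mechanism is nearly optimal under every distribution. Empirical distributions are among these, which gives necessity of AERM. Sufficiency follows because a fixed share of each training point remains fresh.

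Two questions remain. The rate in Lemma~\ref{lem:suff} comes from a limiting argument, and we do not know its best dependence on $\xi$ and $\epsilon$. Also, \eqref{eq:dom} fails under $(\epsilon,\delta)$-differential privacy, so a version of that lemma for fixed $\epsilon$ and small $\delta$ would need a further argument.

\appendix
\section{Proofs of technical results}
\subsection{The exponential mechanism}\label{app:em}
\begin{proof}[Proof of Lemma~\ref{lem:em}]
Changing one entry of $Z$ changes each weight $e^{-\beta\hat R(h,Z)}$, and hence $W$, by a factor between $e^{-\beta/n}$ and $e^{\beta/n}$. This gives privacy. Writing $G=G_{\beta,\cD}$, Jensen's inequality gives
\[
e^{\beta R_\cD(G)}\le\int e^{\beta R_\cD}\,dG=\frac1W,\qquad
e^{-\beta R_\cD(\nu)}\le\int e^{-\beta R_\cD}\,d\nu\le CW.
\]
Multiply and take logarithms.
\end{proof}

\subsection{Training points are partly fresh}\label{app:fresh}
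\begin{proof}[Proof of Lemma~\ref{lem:fresh}]
Let $Z'$ be $Z$ with $z_I$ replaced by a fresh draw from $\cD$, and let $h'\sim\cA(Z')$. Then $Z'\sim\cD^n$ is independent of $z_I$, so $(h',z_I)$ has law $\mathrm{law}(h)\otimes\cD$. By privacy, applied conditionally on $(Z,Z',I)$, the laws of $(h,z_I)$ and $(h',z_I)$ are within a factor $e^\epsilon$ of each other. So $(h,z_I)$ has a density $w\ge p$ with respect to $\mathrm{law}(h)\otimes\cD$. For almost every $h$, the measure $w(h,z)\cD(dz)$ has mass one and is the conditional law of $z_I$. Put
\[
\cQ_h(dz)=\frac{w(h,z)-p}{1-p}\,\cD(dz)
\]
for these $h$, and $\cQ_h=\cD$ for the others.
\end{proof}

\subsection{Proof for Section~\ref{sec:fixed}}\label{app:ex}
\begin{proof}[Proof of Example~\ref{ex}]
Let the feature $x$ be uniform on $2n$ points whose labels are fixed by fair coin flips. The optimal risk is $0$. A learner sees at most half of the points, so its risk averaged over the flips is at least $1/4$. Hence the problem is not learnable.

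Let $\mu$ be the fair-coin product measure on $\cH$. Given $Z$ and a finite $T\subset\N$, let $\nu\le2^{|T|}\mu$ be $\mu$ conditioned to agree on $T$ with an empirical risk minimizer. By \eqref{eq:utility}, the exponential mechanism has excess empirical risk at most $\cD_Z(x\notin T)+|T|/\beta$.

For the first claim, take $\beta=n\epsilon(n)/2$ and let $T$ be the set of observed features. The bound is at most $2/\epsilon(n)$. For the second, take $\beta=\sqrt n$ and $T=\{1,\dots,\lfloor n^{1/4}\rfloor\}$, where $\N=\{1,2,\dots\}$. The expected bound is at most $\cD(x>n^{1/4})+n^{-1/4}\to0$.
\end{proof}

\section{Recovering the earlier rates}
Theorem~\ref{thm:main} asserts no particular rates, and this appendix is not part of its proof. We record that the quantitative statements behind the original proof can also be recovered briefly. The bound \eqref{eq:vanishing} implies Corollary~9 of \citet{WLF16}. For the parameters of their Lemma~10, we use the resampling construction of \citet{BNSV15}.

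Let $\cA$ be $\epsilon$-DP and universally consistent with rate $\xi$, and let $\cA'(Z)$ run $\cA$ on $S\sim\cD_Z^m$. Consistency under $\cD_Z$ says that $\cA'$ has excess empirical risk at most $\xi(m)$.

For privacy, fix a measurable $H\subseteq\cH$ and integrate all but one argument of $S\mapsto\cA(S)(H)$ against any product distribution. The resulting function $u$ satisfies $\sup u\le e^\epsilon\inf u$. If $Z,Z'\in\cZ^n$ differ in one entry, then
\[
\int u\,d\cD_Z-\int u\,d\cD_{Z'}\le\frac{\sup u-\inf u}{n}\le\frac{e^\epsilon-1}{n}\int u\,d\cD_{Z'}.
\]
Switching the $m$ coordinates from $\cD_Z$ to $\cD_{Z'}$ one at a time shows that $\cA'$ is $\frac mn(e^\epsilon-1)$-DP. With $m=\lfloor\sqrt n\rfloor$, it is $\frac{e^\epsilon-1}{\sqrt n}$-DP, always AERM with rate $\xi(\lfloor\sqrt n\rfloor)$, and universally consistent by \eqref{eq:vanishing}.

\end{document}
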